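# HOW MANY PREDICTIONS DOES ONLINE FRACTIONAL PACKING NEED?

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

One predicted number, the critical value, makes the online fractional knapsack problem 2-competitive. We ask how many real numbers are needed when divisible requests arrive in adversarial order and compete for $m$ resources. An unrestricted real number can encode the whole input, so we consider deterministic prediction rules that are continuous in the request weights or, more generally, convex-valued with compact graph. This covers critical values, optimal dual prices and frequency predictions, all at infinite precision. We prove that in every fractional packing problem closed under relabeling and adding resources, $o(m)$ such numbers cannot improve the asymptotic competitive ratio, even together with $o(m)$ arbitrary advice bits. For multidimensional fractional knapsack with unrestricted values, we show that the optimal ratio with $1\le k\le m$ exact real predictions is $\ln(m/k)$, up to an additive $O(\ln(2+\ln(m/k)))$. Without advice bits, approaching ratio 1 takes exactly $m$ predictions. The main tool is a causal version of Gromov's waist theorem.

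## 1 INTRODUCTION

In the online fractional knapsack problem (OFKP), divisible items arrive one at a time, and an algorithm decides irrevocably how much of each to pack. If unit values lie in $[L,U]$, the best competitive ratio is $1+\ln(U/L)$ (Sun et al., 2021). The paper *Online Fractional Knapsack with Predictions* (Anonymous) lowers this to 2 by predicting one number: the smallest unit value that the offline optimum accepts. Daneshvaramoli et al. (2025) call such predictions *succinct*, in contrast with predicting the total weight at every value (Im et al., 2021).

Applications in cloud computing, routing and advertising involve many resources. Algorithms for these settings typically use one prediction per request (Thang & Dürr, 2021; Grigorescu et al., 2024) or one per resource (Vee et al., 2010; Lavastida et al., 2021). The knapsack result suggests that a few well-chosen statistics might suffice. Advice complexity cannot decide whether they do, because it counts bits, and an exact real number contains infinitely many.

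We answer this question for a broad class of real-valued predictions. The rule that defines a correct prediction must be deterministic. It may be any continuous function of the request weights, or any convex-valued map with compact graph, such as the set of optimal dual solutions. The algorithm is unrestricted. We have two main contributions.

1. **Sublinearly many predictions do not help** (Theorem 3.1). Take any fractional packing problem closed under relabeling and adding resources. With $k$ real predictions and $b$ arbitrary bits, where $k+b=o(m)$, its asymptotic ratio is the same as with no predictions. For example, it remains $e/(e-1)$ for fractional matching and $1+\ln(U/L)$ for $m$ separate knapsacks.
2. **The optimal trade-off** (Corollary 4.4). For multidimensional fractional knapsack with unrestricted values, $k\ge1$ exact predictions give optimal ratio $(1+o(1))\ln(m/k)$ as $m/k\to\infty$. Without bits, a constant ratio is possible exactly when $k=\Omega(m)$, and a ratio arbitrarily close to 1 exactly when $k\ge m$.

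The difficulty in the lower bounds is that an online algorithm sees the past exactly. It can subtract the past from its prediction and reuse the same real number at every step (Example 2.2). We must therefore keep the input unpredictable over many rounds while its prediction stays fixed. We show that some single prediction is correct for a whole random process which, in every round, is within expected squared distance about $k$ of fresh Gaussian noise (Theorem 3.3). For the upper bound, we average many runs of a pricing algorithm whose starting prices are described by one sparse, continuously varying vector.

## 2 PROBLEM FORMULATION, PRELIMINARIES, AND PREDICTION MODEL

### 2.1 ONLINE FRACTIONAL PACKING PROBLEMS

There are $m$ resources of capacity 1. Request $j$ has a *weight* $w_j\in[0,1]$ and a finite *menu* $(v_j,A_j)$ of options. The vector $v_j\ge0$ lists their unit values, and the columns of $A_j\ge0$ list their resource consumption per unit. We write $|x|$ for the sum of the entries of a nonnegative vector, and $\|x\|$ for the Euclidean norm. The offline problem is

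$$\mathrm{OPT}(\mathcal I)=\max\sum_j v_j\cdot x_j\quad\text{s.t.}\quad \sum_jA_jx_j\le\mathbf 1,\quad x_j\ge0,\quad |x_j|\le w_j .$$

An online algorithm must fix $x_j$ before it sees request $j+1$.

A *problem* $\mathcal P$ specifies the allowed menus for each $m$. We require that a menu allowed on $M$ resources stays allowed when these are identified with any $M$ out of $m\ge M$ resources. Weights and arrival order are arbitrary. In *multidimensional knapsack* (MKP), every menu with a single option is allowed.

### 2.2 PRIOR RESULTS: COMPETITIVE ALGORITHMS WITHOUT PREDICTION

*Competitive ratio.* An algorithm is $c$-competitive if $\mathrm{OPT}(\mathcal I)\le c\cdot\mathrm{ALG}(\mathcal I)$ on every instance. Replacing random decisions by their expectations preserves feasibility and expected profit, so we may assume that algorithms are deterministic. Let $c^*(\mathcal P)\in[1,\infty]$ be the supremum over $m$ of the optimal ratio without predictions. We call it the *asymptotic ratio*.

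*State-of-the-art results.* For separate knapsacks, where each item belongs to one knapsack and has unit value in $[L,U]$, we have $c^*=1+\ln(U/L)$ (Sun et al., 2021). For fractional bipartite matching and AdWords, $c^*=e/(e-1)$ (Mehta et al., 2007). For fractional matching under edge arrivals, $c^*=2$ (Gamlath et al., 2019). For MKP the ratio is already unbounded at $m=1$.

### 2.3 PREDICTION MODEL

**Definition 2.1** (Prediction rule). *A $k$-dimensional rule assigns to each instance a nonempty convex set $\Phi(\mathcal I)\subseteq\mathbb R^k$ of correct predictions. For each fixed sequence of $n$ menus, the graph $\{(w,y):w\in[0,1]^n,\ y\in\Phi(\mathcal I)\}$ must be compact.*

Every statistic that is continuous in the weights is a rule, including $\mathrm{OPT}$ and any list of frequencies. So is the set of minimizers of any loss that is convex in $y$ and continuous in $(w,y)$, if the minimizers are bounded.

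In particular, the optimal dual prices form a rule. For OFKP they minimize $y+\sum_jw_j(v_j-y)_+$ over $y\ge0$, and they form an interval containing the critical value. By complementary slackness, the 2-competitive algorithm PPA-b of Anonymous works with every point of this interval.

**Prediction Model** ($(k,b)$-predictions). *The designer chooses a $k$-dimensional rule $\Phi$ and an algorithm, which receives $y\in\mathbb R^k$ and $\beta\in\{0,1\}^b$ at the start. The algorithm is $c$-competitive if, for every $\mathcal I$ and every $y\in\Phi(\mathcal I)$, some $\beta$ gives profit at least $\mathrm{OPT}(\mathcal I)/c$.*

The bits may depend arbitrarily on the instance, and the algorithm need not be continuous or efficient. By truncating its decisions at capacity, we may assume that it is feasible for all $(y,\beta)$.

The rule is deterministic and does not depend on $\beta$. These restrictions matter. One random continuous measurement, or logarithmically many adaptive ones, can locate a vector in $\mathbb R^m$ to any accuracy, with high probability in the first case (Krieg et al., 2024). Even within our model, one number can be very powerful.

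**Example 2.2.** Suppose $m$ knapsacks are served one after another. Knapsack $g$ receives an item of unit value 1 and weight 1, and then an item of unit value 2 and weight $w_g$. Predict $y=\sum_g\delta^gw_g$, where $0<\delta<1/2$. Before serving knapsack $g$, the algorithm subtracts the terms it has seen and learns $w_g$ to within $2\delta$. Reserving the estimated space gives ratio $1/(1-2\delta)$ on these instances, for every $m$.

## 3 LOWER BOUND RESULTS

### 3.1 SUBLINEARLY MANY PREDICTIONS DO NOT HELP

**Theorem 3.1.** *For every problem $\mathcal P$ and every $1\le c<c^*(\mathcal P)$, there is $\delta>0$ such that no algorithm with $(k,b)$-predictions is $c$-competitive on $m$ resources when $k\ge1$ and $k+b\le\delta m$.*

**Corollary 3.2.** *If $k+b=o(m)$, the optimal ratio with $(k,b)$-predictions tends to $1+\ln(U/L)$ for separate knapsacks. It tends to $e/(e-1)$ for fractional bipartite matching and AdWords, and to 2 for fractional matching under edge arrivals.*

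The corollary follows from the theorem and §2.2. Thus $m$ critical values give ratio 2 for $m$ separate knapsacks, while no $o(m)$ statistics give any asymptotic improvement.

The proof rests on the following geometric statement.

**Theorem 3.3** (Causal waist theorem). *Let $k\ge1$. Let $\Psi$ assign a nonempty convex subset of $\mathbb R^k$ to each point of $(\mathbb R^N)^D$, with closed graph and bounded range. Let $X_1,\dots,X_D$ be independent standard Gaussian vectors in $\mathbb R^N$. For every $\epsilon>0$ there are a fixed $y\in\mathbb R^k$ and random vectors $Y_1,\dots,Y_D$ such that:*

1. *each $Y_r$ is a function of $X_1,\dots,X_r$ taking finitely many values;*
2. *$y\in\Psi(Y_1,\dots,Y_D)$ almost surely;*
3. *$\mathbb E\|X_r-Y_r\|^2\le k+\epsilon$ for every $r$.*

*Proof Sketch of Theorem 3.3.* We repeatedly bisect the space of $X_1$. For each resulting cell we repeatedly bisect the space of $X_2$, and so on. The vector $Y_r$ is the barycenter of the cell containing $X_r$. A Borsuk–Ulam theorem for binary trees chooses all cuts at once, so that all sequences of barycenters share a prediction. A variance argument shows that the cells are nearly $k$-dimensional. The full proof is in Appendix A.3.1. □

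To apply it, define a *coin-flip adversary* on $M$ resources. This is a complete binary tree of depth $D\ge1$ with a finite list of requests at each node. Fair coins choose a root-to-leaf path, and the lists on that path are presented in order. It has three parameters:

- $\mathsf{opt}$ is the expected offline optimum.
- $\mathsf{alg}$ is the best expected profit of an online algorithm that also sees each coin when it is flipped.
- $\Delta$ is the maximum, over paths, of $\sum_jw_j\|v_j\|_\infty$.

**Theorem 3.4.** *Suppose $\mathcal P$ has a coin-flip adversary on $M$ resources. Let $k\ge1$, $N\ge k+b$ and $m\ge NM$. Then every algorithm with $(k,b)$-predictions on $m$ resources has ratio at least*

$$\frac{\mathsf{opt}-\varepsilon}{\mathsf{alg}+\varepsilon},\qquad\text{where }\ \varepsilon=5D\Delta\Big(\frac{k+b}{N}\Big)^{1/3}.$$

*Proof Sketch of Theorems 3.4 and 3.1.* We interleave $N$ copies of the adversary and interpolate between coin outcomes by scaling weights. Theorem 3.3 fixes the prediction while most copies follow independent fair coins. Concentration across the copies then handles the bits. Theorem 3.1 follows because every lower bound without predictions is witnessed by a coin-flip adversary. The full proofs are in Appendices A.3.2 and A.3.3. □

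### 3.2 MULTIDIMENSIONAL KNAPSACK

**Theorem 3.5.** *Consider MKP with $(k,b)$-predictions and $k\ge1$.*

*(a) If $k+b\le m$, every algorithm has ratio at least $\Lambda-C\ln(\Lambda+2)$, where $\Lambda=\ln\frac m{k+b}$ and $C$ is an absolute constant.*

*(b) If $b=0$ and $k<m$, every algorithm has ratio at least $3m/(2m+k)>1$.*

*Proof Sketch of Theorem 3.5.* For (a), we build an adversary with ratio about $\ln M$ whose parameters $D$ and $\Delta$ are polylogarithmic in $M$. Theorem 3.4 then allows $M$ close to $m/(k+b)$. For (b), two antipodal instances share a prediction and call for opposite decisions on at least $m-k$ resources. The full proof is in Appendix A.3.4. □

## 4 ALGORITHMS WITH PERFECT PREDICTION

The algorithms in this section handle arbitrary menus. They use no advice bits and no bounds on values or consumption.

### 4.1 AT MOST ONE PREDICTION PER RESOURCE

**EXP:** *An exponential pricing subroutine.* This is a variant of the method of Awerbuch et al. (1993) and Buchbinder & Naor (2009). It runs on instances scaled so that $\mathrm{OPT}=1$, and it may exceed the capacities.

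---
**Algorithm 1** EXP: exponential pricing from starting prices $q$

1. **input:** $q\in\mathbb R^m_{>0}$. Set $p=q$.
2. When request $j$ arrives, choose by a fixed rule a maximizer $x$ of $v_j\cdot x-\sum_ip_i(e^{(A_jx)_i}-1)$ over $x\ge0$, $|x|\le w_j$.
3. Let $t$ be the largest number in $[0,1]$ with $\sum_ip_ie^{t(A_jx)_i}\le\max\{1,|p|\}$.
4. Output $x_j=tx$, multiply each $p_i$ by $e^{(A_jx_j)_i}$, and return to step 2.
---

**Lemma 4.1.** *If $\mathrm{OPT}=1$, then EXP earns at least $1-|q|$. Its final prices $p$ depend continuously on $q$ and on the numerical data of the instance. They satisfy $|p|\le\max\{1,|q|\}$ and $p_i\le\max\{1,q_i\}$. The load on resource $i$ is $\ln(p_i/q_i)$.*

The proof is in Appendix A.3.5.

**SPA:** *A sparse-price algorithm.* The load is small when the starting prices anticipate the final ones. But changing the starting prices also changes the final ones, and a fixed point need not vary continuously with the instance. We instead run many copies of EXP. Each starts from prices derived from the *final* prices of lower-numbered copies, and the prediction supplies this information.

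For $1\le k\le m$, set

$$\tau=\frac{32}k,\qquad \kappa_0=\ln(m\tau+2)+4,\qquad\gamma=\frac1{\kappa_0(m\tau+2)},\qquad\kappa=\ln\frac1\gamma+4 .$$

Let $h\ge0$ be the least integer with $8^h\tau\ge1$. There are $2^h$ copies. For each level $\ell=1,\dots,h$, split the copies into $2^\ell$ equal consecutive blocks, and define

$$u_\ell(p)=\min\Big\{\ln8,\ \Big(\ln\frac{p}{8^{\ell-1}\tau}\Big)_+\Big\}.$$

Let $V=\mathrm{OPT}(\mathcal I)$. If $V>0$, divide all values by $V$. Let $q^r$ and $p^r$ be the starting and final prices of copy $r$. For the first block $B$ of a level, put $\theta_{i,\ell,B}=0$. For any other block $B$, with predecessor $B^-$, put

$$\theta_{i,\ell,B}=\Big(\operatorname*{avg}_{r\in B^-}u_\ell(p_i^r)-2^{-\ell}\Big)_+ .\tag{1}$$

Writing $B_\ell(r)$ for the level-$\ell$ block containing $r$, set

$$q_i^r=\gamma\tau\exp\Big(\sum_{\ell=1}^h\theta_{i,\ell,B_\ell(r)}\Big).\tag{2}$$

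These equations define the copies in increasing order of $r$. We will show that $\theta$ has at most $s=\lfloor(k-1)/2\rfloor$ nonzero entries. Number all entries of $\theta$ as $\theta_1,\theta_2,\dots$. The prediction consists of $V$ and the $2s$ moments $V\sum_a a^d\theta_a$ for $0\le d<2s$, padded with zeros to length $k$. If $V=0$, the prediction is zero.

---
**Algorithm 2** SPA: an algorithm with $k$ real predictions

1. **input:** $V$ and the $2s$ moments. If $V=0$, reject everything.
2. Recover the unique $s$-sparse $\theta$ with these moments, and compute all $q^r$ from (2).
3. Give each arriving request, with values divided by $V$, to all $2^h$ copies of EXP.
4. Output the average of their decisions, divided by $\kappa$.
---

**Theorem 4.2.** *For $1\le k\le m$, this prediction is a continuous function of the instance. Given it exactly, SPA is feasible and has ratio at most*

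$$\ln(m/k)+\ln\big(\ln(m/k)+8\big)+10 .$$

*Proof Sketch of Theorem 4.2.* Within each price band, the logarithms of starting and final prices telescope across blocks. This bounds the average load by $\kappa$. A convexity argument bounds the average starting price, and hence the lost profit. High bands are updated more often, but few resources reach them, so $\theta$ is sparse. The full proof is in Appendix A.3.6. □

### 4.2 NEAR-OPTIMAL PROFIT WITH $m$ PREDICTIONS

The next statement adapts the regularized dual prices of Vee et al. (2010) and Cummings et al. (2016). We include it to match Theorem 3.5(b), and prove it in Appendix A.3.7.

**Lemma 4.3.** *For every $\epsilon\in(0,1)$, some algorithm with $(m,0)$-predictions is $1/(1-\epsilon)$-competitive.*

Theorems 3.5 and 4.2 and Lemma 4.3 together give the trade-off.

**Corollary 4.4.** *For MKP with $1\le k\le m$ and $b\le k$, the optimal ratio with $(k,b)$-predictions is*

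$$\ln(m/k)\pm O\big(\ln(2+\ln(m/k))\big).$$

*For $m\ge2$ and $b=0$, the least $k$ that permits ratios arbitrarily close to 1 is $m$.*

## 5 CONCLUSION

For the deterministic rules of Definition 2.1, the single number that suffices for one knapsack must grow to linearly many numbers for many resources. Fewer do not improve the asymptotic ratio of any fractional packing problem in our framework, and for MKP we determined the trade-off to leading order. Our results are theoretical, and we report no experiments. The upper bounds assume exact predictions; in particular, we prove no error tolerance for the moment decoding in SPA. Error tolerance and the second-order term in Corollary 4.4 are left open here.

# A APPENDIX

## A.1 RELATED WORK

**Online allocation with predictions.** Besides the works in §1, Cohen & Panigrahi (2023) use one parameter per agent, and An et al. (2024) use predicted dual prices. Coester et al. (2026) study dual predictions for minimization problems, and ask that predictions be stable under small changes of the instance. Definition 2.1 is a weak, qualitative requirement of this kind.

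**Advice complexity.** Böckenhauer et al. (2014) study knapsack with advice bits. The closest predecessor of Theorem 3.1 is Mikkelsen (2016), who transfers randomized lower bounds to algorithms with sublinearly many bits, including the bound $e/(e-1)$ for matching. Our use of repeated hard distributions and of concentration against bits follows that work. Those arguments alone do not cover real predictions, since one real number can defeat sequential repetition (Example 2.2).

**Continuous information.** Counting real messages under a regularity condition goes back to work on the informational efficiency of prices (Mount & Reiter, 1974; see also Nisan & Segal, 2006). One-round Borsuk–Ulam arguments, like that of Theorem 3.5(b), are standard in approximation theory (DeVore et al., 1989). For $D=1$ and single-valued $\Psi$, Theorem 3.3 is a second-moment form of Gromov's (2003) Gaussian waist theorem. The method of partitioning into thin convex cells is his, with detailed treatments by Memarian (2011) and Klartag (2017). We add the causal, multi-round form and its application to online algorithms.

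## A.2 A BORSUK–ULAM THEOREM FOR TREES

For continuous functions, the next lemma is the topological step of Gromov's argument (see Memarian, 2011, §2). We include a proof.

An *antipodal labeling* of a complete binary tree gives each non-root node a point of the sphere $S^k$, with siblings receiving opposite points.

**Lemma A.1.** *Let $k\ge1$. Let $\Psi$ assign a nonempty convex subset of $\mathbb R^k$ to each point of $(S^k)^H$, with compact graph. There are $y\in\mathbb R^k$ and an antipodal labeling of the tree of depth $H$ such that $y\in\Psi(u_1,\dots,u_H)$ for the labels $u_1,\dots,u_H$ of every root-to-leaf path.*

*Proof.* First let $\Psi$ be a continuous function $f$. The antipodal labelings form a closed manifold $\mathcal U\cong(S^k)^{2^H-1}$. Let $\mathcal W$ be the vector space of labelings by vectors of $\mathbb R^k$, again with siblings opposite. Then $\dim\mathcal W=\dim\mathcal U$.

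The automorphism group $G$ of the tree has order $2^{2^H-1}$ and acts on both spaces by permuting nodes. It acts freely on $\mathcal U$, because a nontrivial automorphism sends a shallowest moved node to its sibling, whose label is different. Equivariant maps $\mathcal U\to\mathcal W$ are therefore sections of the vector bundle $(\mathcal U\times\mathcal W)/G\to\mathcal U/G$.

One equivariant map projects each label to its first $k$ coordinates. It vanishes exactly when all labels are poles. These $2^{2^H-1}$ zeros are transversal and form a single orbit. So the corresponding section has exactly one zero, and the top Stiefel–Whitney class of the bundle is nonzero. Hence every continuous equivariant map has a zero.

Given a labeling, evaluate $f$ on the path to each leaf. Assign to each non-root node the mean of these values below it, minus the mean below its sibling. This is a continuous equivariant map to $\mathcal W$. At a zero, all leaves have the same value.

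In general, a map with compact graph is upper semicontinuous. Cellina's (1969) theorem says that, for such a map with nonempty convex values, there are continuous functions $f_n$ whose graphs lie within distance $1/n$ of its graph. Apply the first case to each $f_n$, and pass to a subsequence along which the labelings and common values converge. The limits have the required property because the graph of $\Psi$ is closed. □

## A.3 PROOFS

### A.3.1 PROOF OF THEOREM 3.3

If $k\ge N$, take every $Y_r=0$. Assume now that $k<N$.

We use two standard facts about a standard Gaussian conditioned on a nonempty open convex set.

- Its covariance is at most the identity (Brascamp & Lieb, 1976).
- Each one-dimensional marginal $Z$ is log-concave. If $Z$ has variance $\sigma^2$, its density is therefore at most $1/\sigma$ (Lovász & Vempala, 2007, Lemma 5.5).

The second fact gives, for every real $z$,

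$$\mathbb E|Z-z|\ge\int_0^{\sigma/2}(1-2x/\sigma)\,dx=\sigma/4 .\tag{3}$$

**The cuts.** By compactness of the Grassmannian, there is a finite family $\mathcal E$ of $(k+1)$-dimensional subspaces of $\mathbb R^N$ with the following property. For every $(k+1)$-dimensional subspace $F$, some $E\in\mathcal E$ satisfies $\|\mathrm{proj}_Fu\|^2\ge1/2$ for all unit vectors $u\in E$.

Take an integer $R\ge32N^2/\epsilon$. Let $E_1,\dots,E_T$ list each member of $\mathcal E$ exactly $R$ times. Identify the unit sphere of each $E_t$ with $S^k$ by a linear isometry.

Given unit vectors $u_t\in E_t$, define $K_0=\mathbb R^N$ and

$$K_t=K_{t-1}\cap\{x:\langle u_t,x\rangle>z_t\},$$

where $z_t$ is the median of $\langle u_t,x\rangle$ under the Gaussian conditioned on $K_{t-1}$. Each $K_t$ is open and convex, with measure $2^{-t}$. The median is unique, because the marginal has a positive density on an interval. Replacing $u_t$ by $-u_t$ gives the other half of $K_{t-1}$.

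The indicator of $K_t$ depends continuously on $(u_1,\dots,u_t)$ in the Gaussian $L^1$ norm. This follows by induction: the marginals converge weakly, so their unique medians converge, and hyperplanes have measure zero. By Cauchy–Schwarz, the Gaussian barycenter $c(u_1,\dots,u_T)$ of $K_T$ is also continuous.

**Fixing the prediction.** Split a point of $(S^k)^{DT}$ into $D$ consecutive groups of $T$ vectors. Apply $c$ to each group, and apply $\Psi$ to the resulting $D$ barycenters. This map has convex values and compact graph. Lemma A.1 gives a point $y$ and an antipodal labeling of the tree of depth $DT$.

The first $T$ levels partition $\mathbb R^N$ into cells, up to a null set. Follow the path to the cell containing $X_1$, and let $Y_1$ be its barycenter. The next $T$ levels below that node again partition $\mathbb R^N$. Use them with $X_2$ to define $Y_2$, and continue in this way. Properties 1 and 2 hold by construction.

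**The distance.** Fix $r$, condition on $X_1,\dots,X_{r-1}$, and write $X=X_r$. Let $K_t$ be the cell containing $X$ after $t$ cuts. Let $c_t$ and $\Sigma_t$ be the mean and covariance of $X$ given $K_t$. The line spanned by $u_t$ is determined by $K_{t-1}$.

With $Z=\langle u_t,X\rangle$, bisection at the median and (3) give

$$|\langle u_t,c_t-c_{t-1}\rangle|=\mathbb E\big[\,|Z-z_t|\ \big|\ K_{t-1}\big]\ge\tfrac14\sqrt{u_t^\top\Sigma_{t-1}u_t}.$$

The sequence $c_t$ is a martingale with $c_0=0$ and $\mathbb E\|c_T\|^2\le N$. The law of total covariance gives $\mathbb E[\Sigma_T\mid K_{t-1}]\preceq\Sigma_{t-1}$. Therefore

$$\mathbb E\sum_tu_t^\top\Sigma_Tu_t\le\mathbb E\sum_tu_t^\top\Sigma_{t-1}u_t\le16\sum_t\mathbb E\|c_t-c_{t-1}\|^2\le16N .$$

Let $\lambda$ be the $(k+1)$-th largest eigenvalue of $\Sigma_T$, and let $F$ be spanned by its top $k+1$ eigenvectors. By the choice of $\mathcal E$, at least $R$ indices $t$ satisfy $u_t^\top\Sigma_Tu_t\ge\lambda/2$. So $\mathbb E\lambda\le32N/R$. All eigenvalues of $\Sigma_T$ are at most 1, and thus

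$$\mathbb E\|X-Y_r\|^2=\mathbb E\operatorname{tr}\Sigma_T\le k+N\,\mathbb E\lambda\le k+\epsilon .\qquad\square$$

### A.3.2 PROOF OF THEOREM 3.4

**A continuous family of instances.** Name the depth-$r$ nodes of the adversary by $\nu\in\{\pm1\}^r$. Choose $N$ disjoint groups of $M$ resources, and give group $g$ a parameter $z^g\in[-1,1]^D$.

The instance has levels $r=0,\dots,D$. Level $r$ presents, in a fixed order, the list of every depth-$r$ node $\nu$ on every group $g$. The weights of that list are multiplied by

$$\prod_{t\le r}\frac{1+\nu_tz_t^g}2 .$$

This family has four properties.

- The menus are fixed, and the weights are continuous in the parameters.
- Level $r$ depends only on the first $r$ coordinates of each $z^g$.
- If $z_1^g,\dots,z_r^g$ are signs, then up to level $r$ group $g$ sees the corresponding path of the adversary, padded with requests of weight zero.
- The weights in a group are a convex combination of those of the paths. So no solution earns more than $\Delta$ in one group.

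**A hard distribution with one prediction.** Put $\rho=(k/N)^{1/3}$. For $Y\in(\mathbb R^N)^D$, let $\mathcal I(Y)$ be the instance in which $z_r^g$ equals $Y_r^g/\rho$ clipped to $[-1,1]$. Apply Theorem 3.3 to $\Psi(Y)=\Phi(\mathcal I(Y))$ with $\epsilon=k$. We obtain a random instance for which one fixed $y$ is almost surely a correct prediction.

The signs $s_r^g=\operatorname{sign}X_r^g$ are independent fair coins. Call group $g$ *spoiled* if $z_r^g\ne s_r^g$ for some $r$. Such a mismatch requires $|X_r^g|<2\rho$ or $|X_r^g-Y_r^g|>\rho$. The first event has probability at most $2\rho$. By property 3, the number $Z$ of spoiled groups satisfies

$$\mathbb EZ\le D\big(2\rho N+2k/\rho^2\big)=4D\rho N .\tag{4}$$

An unspoiled group has the same optimum as the path $s^g$, and every path has optimum at most $\Delta$. Hence

$$\mathbb E\,\mathrm{OPT}\ge N\,\mathsf{opt}-\Delta\,\mathbb EZ\ge N(\mathsf{opt}-\varepsilon).\tag{5}$$

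**The algorithm's profit.** Fix $\beta\in\{0,1\}^b$. For each group $g$, define a *shadow* solution on the path $s^g$. It copies the decisions of the algorithm with input $(y,\beta)$ until the first mismatch in that group, and rejects everything from that level on. It is feasible, and its level-$r$ decisions depend only on $X_1,\dots,X_r$.

Let $S_\beta$ be the total profit of all shadows. The algorithm earns at most $S_\beta+\Delta Z$.

Let $U_r^g$ be the profit of shadow $g$ through level $r$, plus the best expected profit obtainable on later levels from its current node and load. Then $U_0^g\le\mathsf{alg}$ and $\sum_gU_D^g=S_\beta$.

Let $\widetilde U_r^g\in[0,\Delta]$ be the value that $U_r^g$ would have if the level-$r$ decisions were optimal. Then $U_r^g\le\widetilde U_r^g$. Given $X_1,\dots,X_{r-1}$, the variable $\widetilde U_r^g$ is a function of $s_r^g$ alone, with mean $U_{r-1}^g$. These variables are therefore conditionally independent across $g$.

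Applying Hoeffding's lemma level by level gives, for all $\eta>0$,

$$\mathbb E\exp\big(\eta(S_\beta-N\,\mathsf{alg})\big)\le\exp(\eta^2ND\Delta^2/8).$$

Sum over the $2^b$ strings, use Jensen's inequality, and optimize $\eta$. This yields

$$\mathbb E\max_\beta S_\beta\le N\,\mathsf{alg}+\Delta\sqrt{NDb}.$$

By (4), even with the best string for each instance, the expected profit is at most

$$N\big(\mathsf{alg}+\Delta\sqrt{Db/N}+4D\Delta\rho\big)\le N(\mathsf{alg}+\varepsilon).$$

Comparing this with (5) proves the theorem. □

### A.3.3 PROOF OF THEOREM 3.1

Choose $M$ such that no algorithm without predictions is $c$-competitive on $M$ resources. We construct a coin-flip adversary with $\mathsf{opt}>c\cdot\mathsf{alg}$.

An algorithm chooses, for each finite request sequence, a decision on the last request from a compact convex set. By Tychonoff's theorem, the feasible algorithms form a compact convex set. Each $\mathrm{ALG}(\mathcal I)$ is a continuous linear function on this set.

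The closed conditions $c\cdot\mathrm{ALG}(\mathcal I)\ge\mathrm{OPT}(\mathcal I)$ have no common solution. By compactness, this is already true for a finite family $\mathcal F$ of instances. The vectors $(c\cdot\mathrm{ALG}(\mathcal I)-\mathrm{OPT}(\mathcal I))_{\mathcal I\in\mathcal F}$ then form a compact convex set disjoint from the nonnegative orthant. Strict separation gives a distribution on $\mathcal F$ and $\zeta>0$ such that every algorithm satisfies

$$\mathbb E[c\cdot\mathrm{ALG}-\mathrm{OPT}]\le-\zeta .$$

Generate this distribution one request at a time, treating the end of the input as one possible outcome. Approximate each conditional distribution by one with probabilities in $2^{-d}\mathbb Z$, without enlarging its support. Profits on $\mathcal F$ are bounded, so for large $d$ the inequality still holds with $\zeta/2$. Each step now uses $d$ fresh coins, which defines a coin-flip adversary.

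Seeing these coins does not help. Given the whole instance, the law of the coins used in the first $j$ steps depends only on the first $j$ requests. So replacing each decision by its conditional expectation given the instance yields an ordinary feasible online algorithm with the same expected profit. Hence $\mathsf{opt}>c\cdot\mathsf{alg}$.

Finally, let $N=\lfloor m/M\rfloor$. If $1\le k+b\le\delta m$ with $\delta\le1/(2M)$, then $(k+b)/N\le2M\delta\le1$. For small enough $\delta$, the bound of Theorem 3.4 exceeds $c$. □

### A.3.4 PROOF OF THEOREM 3.5

**(a)** By increasing $C$, we may assume that $\Lambda$ is large. Let $J$ be the power of two in $[\Lambda,2\Lambda)$, and set

$$N=(k+b)\big\lceil(20\Lambda^6)^3\big\rceil,\qquad M=\lfloor m/N\rfloor,\qquad T=\Big\lfloor(J-1)\ln\frac M{2J^3}\Big\rfloor .$$

Then $\ln M=\Lambda-O(\ln\Lambda)$ and $T\le2\Lambda^2$.

The adversary starts with $S_1=\{1,\dots,M\}$. In round $t=1,\dots,T$, with $n_t=|S_t|$, it does the following.

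1. It picks, by a fixed rule, $J$ disjoint parts of $S_t$, each of size $\lfloor n_t/J\rfloor$.
2. For each part, it presents an item of weight 1 and unit value $1/J$ whose consumption vector is the indicator of that part.
3. It uses $\log_2J$ coins to discard one uniformly random part, and lets $S_{t+1}$ be the union of the other parts.

Thus $\Delta=T\le2\Lambda^2$ and $D=T\log_2J\le2\Lambda^3$. In Theorem 3.4 this gives $\varepsilon\le1/\Lambda$.

The sizes satisfy $(1-1/J)n_t-J\le n_{t+1}\le(1-1/J)n_t$. The first inequality gives

$$n_{T+1}\ge Me^{-T/(J-1)}-J^2\ge J^3 .$$

The second then gives $\sum_{t\le T}J/n_t\le1/J$.

The discarded parts are disjoint, so their items can all be accepted. Hence $\mathsf{opt}\ge T/J=\Lambda-O(\ln\Lambda)$.

For an online algorithm, let $\lambda_t$ be the average load on $S_t$ before round $t$, and let $\pi_t$ be its profit in round $t$. Passing from $S_t$ to the union of the parts removes fewer than $J$ resources, so it lowers the average load by at most $J/n_t$. The decisions of round $t$ raise the average on this union by exactly $\pi_t$. Discarding a random part preserves the average in expectation. So

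$$\mathbb E\lambda_{t+1}\ge\mathbb E\lambda_t+\mathbb E\pi_t-J/n_t .$$

Since $\lambda_1=0$ and $\lambda_{T+1}\le1$, we get $\mathsf{alg}\le1+1/J$. Theorem 3.4 now gives a ratio of at least

$$\frac{\Lambda-O(\ln\Lambda)}{1+2/\Lambda}=\Lambda-O(\ln\Lambda).$$

**(b)** For $u\in S^k$, let $P_u$ be the polynomial with coefficient vector $u$. It has at most $k$ roots. By compactness, the $(k+1)$-th smallest of $|P_u(1)|,\dots,|P_u(m)|$ is at least some $\rho>0$ for all $u$. Let $z_g(u)$ be $P_u(g)/\rho$ clipped to $[-1,1]$. The map $z$ is continuous and odd, and at least $m-k$ of its coordinates equal $\pm1$.

The instance $\mathcal I(u)$ first presents, for each resource, an item of unit value 1 and weight 1 that uses only that resource, at unit rate. It then presents, for each resource $g$, a similar item of unit value 2 and weight $(1+z_g(u))/2$.

By Lemma A.1 with $H=1$, some pair $\mathcal I(u),\mathcal I(-u)$ shares a correct prediction. Averaged over this pair, the optimum is $3/2$ per resource. If $z_g(u)=\pm1$ and the algorithm accepts $x$ of the first item on resource $g$, its average profit there is at most $x+\frac12\cdot2(1-x)=1$. So its total average profit is at most $m+k/2$, against an optimum of $3m/2$. □

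### A.3.5 PROOF OF LEMMA 4.1

The formula for the load follows from step 4. By step 3, if $|q|\ge1$ the prices never change, and otherwise $|p|\le1$ throughout. This gives both price bounds.

**Profit.** Let $W$ be the total profit, and let $p^{(j)}$ be the prices after request $j$. The objective in step 2 is concave and vanishes at 0, so it is nonnegative at $tx$. Summing over requests gives $W\ge|p|-|q|$. If $t<1$ for some request, then $|p|\ge1$ and we are done.

Otherwise, every $x_j$ is a maximizer in step 2. Let $x^*$ be an offline optimum. First-order optimality gives

$$v_j\cdot x_j^*\le v_j\cdot x_j-\langle p^{(j)},A_jx_j\rangle+\langle p^{(j)},A_jx_j^*\rangle .$$

Since $d\ge1-e^{-d}$, we have $\langle p^{(j)},A_jx_j\rangle\ge|p^{(j)}|-|p^{(j-1)}|$. Since prices increase and $x^*$ is feasible, $\sum_j\langle p^{(j)},A_jx_j^*\rangle\le|p|$. Summing over $j$ gives $1\le W+|q|$.

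**Continuity.** The price term in step 2 is strictly convex in the load $d=A_jx$, so all maximizers have the same $d$. By Berge's maximum theorem, $d$ is continuous in the current prices and the request.

Where $d\ne0$, the left side in step 3 is strictly increasing in $t$, so $t$ is continuous. As $d\to0$, we also have $td\to0$. Each price update is therefore continuous, and the claim follows by induction. □

### A.3.6 PROOF OF THEOREM 4.2

Averaging reweighted runs is in the spirit of Plotkin et al. (1995). Step 2 below uses the convex-order property of comonotone sums (see Dhaene et al., 2002), which we prove directly.

Assume $V=1$ after scaling. Unmarked averages are over all copies $r$. Since every entry of $\theta$ lies in $[0,\ln8]$, we have $q_i^r\le8^h\tau$. Lemma 4.1 then gives $p_i^r\le8^h\tau$, and so

$$\sum_\ell u_\ell(p_i^r)=\ln\frac{\max\{p_i^r,\tau\}}\tau .\tag{6}$$

In Steps 1 and 2, fix a resource $i$, and write $u_\ell^r=u_\ell(p_i^r)$ and $\theta_\ell^r=\theta_{i,\ell,B_\ell(r)}$.

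**Step 1: Feasibility.** By (2) and (6), the load of copy $r$ is

$$\ln\frac{p_i^r}{q_i^r}\le\ln\frac1\gamma+\sum_\ell(u_\ell^r-\theta_\ell^r).$$

Every level-$\ell$ block except the last is the predecessor of exactly one block. So (1) gives

$$\operatorname{avg}\theta_\ell^r\ge\operatorname{avg}u_\ell^r-2^{-\ell}\ln8-2^{-\ell}.$$

The average load is thus at most $\ln(1/\gamma)+\ln8+1\le\kappa$. Since $\kappa\ge1$, the output also respects the weights.

**Step 2: Starting prices.** We claim that for all $\xi\ge0$,

$$\operatorname{avg}\Big(\sum_\ell\theta_\ell^r-\xi\Big)_+\le\operatorname{avg}\Big(\sum_\ell u_\ell^r-\xi\Big)_+ .\tag{7}$$

Both sides vanish for $\xi>h\ln8$. Otherwise put $\xi_\ell=u_\ell(\tau e^\xi)$, so that $\sum_\ell\xi_\ell=\xi$. The left side of (7) is at most $\sum_\ell\operatorname{avg}(\theta_\ell^r-\xi_\ell)_+$.

The first block of each level contributes zero to this sum. Jensen's inequality, applied to (1) on every other block, bounds the sum by $\sum_\ell\operatorname{avg}(u_\ell^r-\xi_\ell)_+$.

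Each $u_\ell$ is nondecreasing. So for fixed $r$, the differences $u_\ell^r-\xi_\ell$ are either all nonnegative or all nonpositive. The last sum therefore equals the right side of (7), proving the claim.

For $x\ge0$ we have $e^x=1+x+\int_0^\infty e^\xi(x-\xi)_+\,d\xi$. Combining this identity with (7), (2) and (6) gives

$$\operatorname{avg}q_i^r\le\gamma\operatorname{avg}\max\{p_i^r,\tau\}\le\gamma\big(\tau+\operatorname{avg}p_i^r\big).$$

Put $Q=\operatorname{avg}|q^r|$ and $P=\operatorname{avg}|p^r|$. Summing over $i$ gives $Q\le\gamma(m\tau+P)$, and Lemma 4.1 gives $P\le1+Q$. Hence

$$Q\le\frac{\gamma(m\tau+1)}{1-\gamma}\le\frac1{\kappa_0},\qquad P\le2 .\tag{8}$$

**Step 3: Profit.** By Lemma 4.1 and (8), SPA earns at least $(1-1/\kappa_0)/\kappa$. We have $\kappa=\kappa_0+\ln\kappa_0$ and $7\le\kappa_0\le\ln(m/k)+8$. The ratio is therefore at most

$$\kappa+\frac\kappa{\kappa_0-1}\le\kappa+2\le\ln(m/k)+\ln\big(\ln(m/k)+8\big)+10 .$$

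**Step 4: Sparsity and decoding.** We have $u_\ell(p)\le p/(8^{\ell-1}\tau)$. So $\theta_{i,\ell,B}>0$ implies that the average of $p_i^r$ over $B^-$ exceeds $2^{-\ell}8^{\ell-1}\tau$.

Summed over all resources and all level-$\ell$ blocks, these block averages total $2^\ell P\le2^{\ell+1}$. Level $\ell$ thus has at most $16\cdot2^{-\ell}/\tau$ nonzero entries. All levels together have fewer than $16/\tau=k/2$, and hence at most $s$.

Any $2s$ columns of the Vandermonde matrix $(a^d)_{0\le d<2s}$ are linearly independent. So the moments determine the $s$-sparse vector $\theta$, and the prediction uses $2s+1\le k$ numbers.

**Step 5: Continuity.** The value $V$ is continuous in the instance, because decisions are bounded and the zero solution satisfies the capacities strictly. Where $V>0$, induction over the copies and Lemma 4.1 show that $\theta$ is continuous. At $V=0$ the prediction is continuous, because $\theta$ is bounded and every moment carries a factor $V$. □

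### A.3.7 PROOF OF LEMMA 4.3

Write $x_j=w_j\xi_j$, where $\xi_j\ge0$ and $|\xi_j|\le1$. Put $f_j(\xi)=\sum_ov_{jo}(\xi_o-\epsilon\xi_o^2)$, summing over the options $o$. Consider maximizing $\sum_jw_jf_j(\xi_j)$ subject to the capacities. The dual function is

$$g(y)=|y|+\sum_jw_j\max_{\xi\ge0,\,|\xi|\le1}\big(f_j(\xi)-\langle y,A_j\xi\rangle\big),\qquad y\in\mathbb R^m_{\ge0}.$$

It is convex in $y$ and jointly continuous in $y$ and the instance. Its minimizers satisfy $|y|\le g(y)\le g(0)$. They therefore form an $m$-dimensional rule.

Given a minimizer $y$, the algorithm sets the options of value zero to zero, and maximizes $f_j(\xi)-\langle y,A_j\xi\rangle$ over the rest. By strict concavity, this maximizer is unique.

Take an optimum $\xi^*$ of the regularized problem that uses no option of value zero. Strong duality holds because the zero solution satisfies the capacities strictly. So $\xi^*$ maximizes the Lagrangian at $y$, and the algorithm outputs exactly $w_j\xi_j^*$, which is feasible.

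Finally, $(1-\epsilon)\,v_j\cdot\xi\le f_j(\xi)\le v_j\cdot\xi$ for every admissible $\xi$. Hence the profit is at least $(1-\epsilon)\mathrm{OPT}$. □
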